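\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\WF}{\operatorname{WF}}
\newcommand{\PWF}{\overline{\operatorname{WF}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Price's theorem for singular covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Necessary and sufficient conditions for smoothness\\ of Gaussian expectations up to the boundary}
\maketitle

\begin{abstract}
Let $g$ be a distribution on $\R^n$ such that $e^{-a|x|^2}g$ is tempered for every $a>0$, and let $\Phi_g(\mu,\Sigma)$ be its pairing with the density of $N(\mu,\Sigma)$. Price's theorem expresses the derivatives of $\Phi_g$ through Gaussian expectations of derivatives of $g$. Voigtlaender proved it for tempered $g$, mean zero and positive definite $\Sigma$. We determine when it extends, with derivatives of all orders, to a singular covariance matrix $\Sigma_0$.

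The answer depends only on $g$ and on the affine support $L$ of $N(\mu_0,\Sigma_0)$. It uses a wave front set of $g$ on projective space. All derivatives in $(\mu,\Sigma)$ stay bounded under nontangential approach if and only if this set misses the conormal bundle of the projective closure of $L$. Price's formula then holds in the limit, with the derivatives of $g$ restricted to $L$. The function $\Phi_g$ is smooth up to the boundary in a full neighborhood of $(\mu_0,\Sigma_0)$ if and only if the same condition holds for every affine hyperplane containing $L$. If the mean is fixed at zero, this last condition is sufficient but not necessary. For that case we give an exact criterion in terms of the directions in $\ker\Sigma_0$.
\end{abstract}

\section{Introduction}

We begin with the statements of our two theorems and then explain why singular covariance matrices matter. Section~\ref{sec:comparison} relates the theorems to earlier work, in particular to \cite{V}. Section~\ref{sec:example} evaluates the criterion for products of piecewise polynomial functions. The theorems are proved in Section~\ref{sec:proof}.

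\subsection{Price's theorem up to the boundary}

Let $\Par$ be the set of pairs $(\mu,\Sigma)$ with $\mu\in\R^n$ and $\Sigma\in\R^{n\times n}$ symmetric positive definite. Its closure $\overline\Par$ consists of the pairs with $\Sigma$ positive semidefinite. For $(\mu,\Sigma)\in\Par$, let $\phi_{\mu,\Sigma}$ be the density of $N(\mu,\Sigma)$. Our nonlinearities belong to
\[
 \G(\R^n):=\{g\in\mathcal D'(\R^n): e^{-a|x|^2}g\in\Sw'(\R^n)\text{ for all }a>0\}.
\]
This space contains $\Sw'(\R^n)$ and is invariant under differentiation and affine changes of variables. If $e^{a|x|^2}\psi\in\Sw(\R^n)$ for some $a>0$, we set
\[
 \la g,\psi\ra:=\la e^{-a|x|^2}g,\,e^{a|x|^2}\psi\ra_{\Sw',\Sw}
 =\lim_{R\to\infty}\la g,\chi(\cdot/R)\psi\ra ,
\]
where $\chi\in C_c^\infty$ equals $1$ near $0$. The functions to be studied are
\[
 \Phi_g(\mu,\Sigma):=\la g,\phi_{\mu,\Sigma}\ra
 \qquad\text{and}\qquad
 \Phi^0_g(\Sigma):=\Phi_g(0,\Sigma).
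\]
If $g$ is a function and $g(X)$ is integrable for $X\sim N(\mu,\Sigma)$, then $\Phi_g(\mu,\Sigma)=\mathbb E[g(X)]$.

Following \cite{V}, we use the entries $\Sigma_{ij}$ with $i\le j$ as coordinates. For a multiindex $\beta=(\beta(i,j))_{i\le j}$ we write
\[
 \beta_\flat:=\sum_{i\le j}\beta(i,j)(e_i+e_j)\in\N_0^n,
 \qquad |\beta|_{\shortparallel}:=\sum_i\beta(i,i).
\]

There are two natural notions of smoothness at a point $(\mu_0,\Sigma_0)\in\overline\Par$ with $r:=\operatorname{rank}\Sigma_0<n$. We call $\Phi_g$ \textbf{smooth near} $(\mu_0,\Sigma_0)$ if this point has a neighborhood $U$ such that each partial derivative of $\Phi_g$ is bounded on $U\cap\Par$. Since $\Par$ is convex, it is equivalent that all derivatives extend continuously to a common neighborhood of the point in $\overline\Par$. We use the same terminology for $\Phi_g^0$.

For the second notion, let $\lambda_1(\Sigma)\ge\dots\ge\lambda_n(\Sigma)$ be the eigenvalues of $\Sigma$, and put
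\[
 \Gamma_\kappa:=\{(\mu,\Sigma)\in\Par:\lambda_{r+1}(\Sigma)<\kappa\,\lambda_n(\Sigma)\},\qquad\kappa>1 .
\]
In $\Gamma_\kappa$, the eigenvalues which tend to zero do so at comparable rates. We call $\Phi_g$ \textbf{nontangentially smooth at} $(\mu_0,\Sigma_0)$ if, for some $\kappa>1$ and some neighborhood $U$, each partial derivative is bounded on $U\cap\Gamma_\kappa$. For $r=n-1$ the two notions agree.

Our criteria use the wave front set $\WF$; see \cite[Chapter~8]{H}. The support of a degenerate Gaussian is usually unbounded, so singularities at infinity have to be included. Embed $\R^n$ in the projective space $\RP^n$ by $x\mapsto[1:x]$. The Schwartz functions are then exactly the smooth functions on $\RP^n$ which vanish to infinite order on the hyperplane at infinity $H_\infty$. The round measure of $\RP^n$ is $(1+|x|^2)^{-(n+1)/2}dx$.

A \emph{weight} is a function $\omega=(1+|x|^2)^se^{-q}$, where $s\in\R$ and $q$ is a real quadratic polynomial with positive definite Hessian. For $g\in\G(\R^n)$, the product $\omega g$ extends to the distribution
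\[
 [\omega g]:\ C^\infty(\RP^n)\ni\varphi\longmapsto\big\la g,\ \omega\,\varphi\,(1+|x|^2)^{-(n+1)/2}\big\ra .
\]
The \textbf{projective wave front set} of $g$ is
\[
 \PWF(g):=\WF([\omega g])\subset T^*\RP^n\setminus0 .
\]
It does not depend on $\omega$ (Lemma~\ref{lem:weight}), and its part over $\R^n$ is $\WF(g)$.

For an affine subspace $L\subset\R^n$, let $\overline L$ be its closure in $\RP^n$, and let $N^*\overline L$ be the conormal bundle of $\overline L$ without the zero section. An affine hyperplane $H$ is a \textbf{singular hyperplane} of $g$ if $\PWF(g)\cap N^*\overline H\ne\emptyset$. For compactly supported $g$, these are just the hyperplanes $x+\xi^\perp$ with $(x,\xi)\in\WF(g)$.

\begin{thm}[Price's theorem up to the boundary]\label{thm:main}
Let $g\in\G(\R^n)$.
\begin{enumerate}
\item[(a)] The function $\Phi_g$ is smooth on $\Par$, and for all multiindices $\alpha,\beta$,
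\begin{equation}\label{eq:interior}
 \partial_\mu^\alpha\partial_\Sigma^\beta\Phi_g=2^{-|\beta|_{\shortparallel}}\,\Phi_{\partial^{\alpha+\beta_\flat}g}.
\end{equation}
\end{enumerate}
Now let $(\mu_0,\Sigma_0)\in\overline\Par$ with $\Sigma_0$ singular. Put $L:=\mu_0+\operatorname{ran}\Sigma_0$, and let $\phi^L$ be the density of $N(\mu_0,\Sigma_0)$ with respect to Lebesgue measure on $L$.
\begin{enumerate}
\item[(b)] The function $\Phi_g$ is nontangentially smooth at $(\mu_0,\Sigma_0)$ if and only if
\begin{equation}\label{eq:condition}
 \PWF(g)\cap N^*\overline L=\emptyset .
\end{equation}
In this case every derivative of $g$ has a restriction to $L$, which belongs to $\G(L)$, and for all $\alpha,\beta$ and all $\kappa>1$,
\begin{equation}\label{eq:boundary}
 \lim_{\Gamma_\kappa\ni(\mu,\Sigma)\to(\mu_0,\Sigma_0)}\partial_\mu^\alpha\partial_\Sigma^\beta\Phi_g(\mu,\Sigma)
 =2^{-|\beta|_{\shortparallel}}\big\la(\partial^{\alpha+\beta_\flat}g)|_L,\ \phi^L\big\ra .
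\end{equation}
\item[(c)] The function $\Phi_g$ is smooth near $(\mu_0,\Sigma_0)$ if and only if no singular hyperplane of $g$ contains $L$. In this case \eqref{eq:boundary} holds with $\Par$ in place of $\Gamma_\kappa$.
\end{enumerate}
\end{thm}

Restrictions are understood in the sense of \cite[Theorem~8.2.4]{H}. If $L$ is a point, the pairing in \eqref{eq:boundary} is evaluation at that point.

Part (c) gives a sufficient condition for the centered function $\Phi_g^0$ of \cite{V} to be smooth near $\Sigma_0$. To state the exact condition, let $\widehat u$ be the Fourier transform of $u=e^{-|x|^2}g$; it is a smooth function of polynomial growth. We call $\theta_0\in\Sph^{n-1}$ a \textbf{regular direction} of $g$ if it has a neighborhood $O\subset\Sph^{n-1}$ such that
\begin{equation}\label{eq:direction}
 \sup_{\theta\in O,\ 0<t\le1}\Big|\int_\R\lambda^{2j}\,\widehat u(\lambda\theta)\,e^{-t\lambda^2/2}\,d\lambda\Big|<\infty
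 \qquad\text{for all }j\in\N_0 .
\end{equation}

\begin{thm}[The centered case]\label{thm:centered}
Let $g\in\G(\R^n)$, and let $\Sigma_0$ be positive semidefinite and singular. Then $\Phi_g^0$ is smooth near $\Sigma_0$ if and only if every unit vector in $\ker\Sigma_0$ is a regular direction of $g$.
\end{thm}

\begin{rem}
(1) One cannot replace $\PWF(g)$ by $\WF(g)$. The function $g(x)=\cos(x_2e^{x_1^4})$ on $\R^2$ is bounded and smooth. On $L=\{x_2=0\}$ we have $\partial_2^2g=-e^{2x_1^4}\notin\G(L)$. By (b), condition \eqref{eq:condition} fails, and so does nontangential smoothness.

(2) Rapid growth of the derivatives is not in itself an obstruction. Let $g(x)=\cos(e^{|x|^4})$. The distribution $[e^{-|x|^2}g]$ is smooth off $H_\infty$. It is annihilated by the rotation fields, which span the tangent spaces of $H_\infty$. Hence $\PWF(g)\subset N^*H_\infty$. No affine hyperplane is singular, and $\Phi_g$ is smooth on all of $\overline\Par$.

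(3) The centered case needs its own criterion. For $n=1$ and $g(x)=\cos(1/x)$, the hyperplane $\{0\}$ is singular. However, a substitution gives $\Phi_g^0(t)=\widehat h(t^{-1/2})$ with $h(s)=s^{-2}\phi_{0,1}(1/s)$. This function is smooth, with $h^{(j)}(s)=O(|s|^{-2-j})$. Thus $\widehat h$ and its derivatives decay rapidly at infinity, and $\Phi_g^0$ is smooth near $0$.
\end{rem}

\subsection{Relevance of the singular case}

Price's theorem is typically used to compare a Gaussian expectation with one that can be computed. Covariance matrices of low rank are natural points of comparison, because the expectation there is an integral in fewer variables. The application in \cite[Section~3]{V} is of this kind. It compares with two perfectly correlated variables, and that endpoint has to be reached by a separate continuity argument. Bounds obtained by differentiating the density do not help at such a point, since they contain negative powers of $\lambda_n(\Sigma)$; see for instance \cite[Section~3.4.2]{NO}.

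Under condition \eqref{eq:condition}, Theorem~\ref{thm:main} gives a complete expansion at the singular matrix. If $B$ is positive definite, the pairs $(\mu_0,\Sigma_0+tB)$ with $t>0$ lie in one set $\Gamma_\kappa$. Hence, for every $J\in\N$,
\[
 \Phi_g(\mu_0,\Sigma_0+tB)=\sum_{j<J}\frac{t^j}{2^jj!}\big\la\big((\nabla^TB\nabla)^jg\big)\big|_L,\ \phi^L\big\ra+O(t^J)\qquad(t\downarrow0).
\]
Here $g$ may be discontinuous on $L$, and it need not be a function.

\section{Comparison with earlier results}\label{sec:comparison}

Formula \eqref{eq:interior} originates with Price \cite{P} and was extended by McMahon \cite{M}, Papoulis \cite{Pa} and Brown \cite{Br}. Voigtlaender \cite{V} proved it in all dimensions for $g\in\Sw'$, mean zero and positive definite $\Sigma$. Part (a) of Theorem~\ref{thm:main} is a routine extension of his theorem. Our contribution consists of parts (b) and (c) and Theorem~\ref{thm:centered}.

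The closest results on singular covariance matrices that we know of are the following.
\begin{itemize}
\item The Gaussian interpolation formula gives the first derivative along paths of positive semidefinite matrices if $g$ is $C^2$ with bounded derivatives; see for example \cite[Theorem~B.1]{KN}. This assumes classical smoothness and gives no necessary condition.
\item Henrion and R\"omisch \cite{HR} give a sufficient condition for differentiability of a singular normal distribution function. In our notation, $g$ is the indicator of an orthant and only $\mu$ varies.
\item Stoyanovsky \cite{S} pairs distributions with complex Gaussians. He identifies the even tempered distributions with the holomorphic solutions of a differential system on the Siegel half-space that grow at most polynomially at the boundary. He identifies the even Schwartz functions by regularity on the whole closure of that domain. These statements are global and do not locate the singular boundary points for a given $g$.
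\end{itemize}

Several of our tools are classical. That Radon transforms detect wave front sets goes back to Guillemin and Sternberg \cite{GS} and Quinto \cite{Q80,Q93}, and Lemma~\ref{lem:radon} is an instance of their theory. The idea of applying this theory to rapidly decreasing functions on projective space is due to Boman \cite{Bo}. Lemma~\ref{lem:waves} rests on the plane wave decomposition. There is also an analogy with the description of wave front sets by anisotropic wavelets \cite{KL,FFV}. In our setting, however, the analyzing function keeps its extent along $L$, and one test involves all of $\overline L$ at once.

The following special case shows how the two criteria of Theorem~\ref{thm:main} differ.

\begin{cor}\label{cor:domain}
Let $D\subset\R^n$ be a bounded domain with smooth boundary and let $g=\mathbf 1_D$. Let $(\mu_0,\Sigma_0)$ and $L$ be as in Theorem~\ref{thm:main}. Then $\Phi_g$ is nontangentially smooth at $(\mu_0,\Sigma_0)$ if and only if $L$ is transversal to $\partial D$. It is smooth near $(\mu_0,\Sigma_0)$ if and only if no affine tangent hyperplane of $\partial D$ contains $L$.

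In particular, if $D$ is convex and $0\in D$, then $\Phi_g^0$ extends smoothly to the whole cone of positive semidefinite matrices.
\end{cor}

\begin{proof}
Since $g$ has compact support, $\PWF(g)=\WF(g)=N^*\partial D$. Thus \eqref{eq:condition} is transversality, which includes the case $L\cap\partial D=\emptyset$. The singular hyperplanes are the tangent hyperplanes. If $D$ is convex, none of them meets $D$.
\end{proof}

\section{An example: piecewise polynomial nonlinearities}\label{sec:example}

Price's original theorem concerns tensor products. We evaluate Theorem~\ref{thm:main}(c) for piecewise polynomial factors, such as the sign function, rectifiers, clipping functions and quantizers with finitely many levels.

\begin{lem}\label{lem:example}
Let $g(x)=g_1(x_1)\cdots g_n(x_n)$, where each $g_j$ is piecewise polynomial with finitely many pieces and has nonempty singular support $B_j$. Put $B:=B_1\times\dots\times B_n$. Then the singular hyperplanes of $g$ are exactly those which meet $B$.

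Consequently, for singular $\Sigma_0$, the function $\Phi_g$ is smooth near $(\mu_0,\Sigma_0)$ if and only if $\operatorname{rank}\Sigma_0=n-1$ and $L\cap B=\emptyset$.
\end{lem}

\begin{proof}
If $d$ exceeds the degrees of all pieces, then $\partial_1^d\cdots\partial_n^dg$ has support $B$. Near each point of $B$ it is a nonzero combination of derivatives of a Dirac measure. Hence $\WF(g)$ contains all nonzero covectors over $B$, and every hyperplane meeting $B$ is singular.

Conversely, $g$ is a finite sum of terms $P(x)\prod_{j\in J}\mathbf 1_{\{x_j>b_j\}}$, where $P$ is a polynomial, $J\subset\{1,\dots,n\}$ and $b_j\in B_j$. Multiply such a term by $e^{-|x|^2}$ and lift it to the double cover $\Sph^n$ of $\RP^n$, where $x_j=y_j/y_0$. The result is
\[
 h_+\prod_{j\in J}\mathbf 1_{\{y_j>b_jy_0\}}+h_-\prod_{j\in J}\mathbf 1_{\{y_j<b_jy_0\}},
 \qquad h_\pm:=P(x)e^{-|x|^2}\mathbf 1_{\{\pm y_0>0\}}\in C^\infty(\Sph^n).
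\]
Near any point of $\Sph^n$, those forms $y_j-b_jy_0$ which vanish there are part of a coordinate system. Therefore $\PWF(g)$ lies in the union of the bundles $N^*\overline E$, where
\[
 E=\{x:x_j=b_j\text{ for }j\in J'\},\qquad J'\ne\emptyset,\quad b_j\in B_j .
\]
If $N^*\overline E$ meets $N^*\overline H$ for a hyperplane $H$, then $E\subset H$. Every such $E$ meets $B$, which proves the first claim.

The second claim follows from Theorem~\ref{thm:main}(c), since an affine subspace of dimension at most $n-2$ and a point of $B$ always lie in a common hyperplane.
\end{proof}

The proof also shows that \eqref{eq:condition} holds whenever $\overline L$ is transversal to the finitely many spaces $\overline E$. This is true for generic $L$ of any dimension. So in rank at most $n-2$, these functions $\Phi_g$ are nontangentially smooth at generic points but smooth near no point.

For a concrete case, let $f_\tau(x)=\max\{-\tau,\min\{x,\tau\}\}$ with $\tau>0$. For jointly Gaussian standard normal variables $X,Y$ with correlation $\rho$, put
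\[
 \Psi(\rho):=\mathbb E[f_{\tau_1}(X)f_{\tau_2}(Y)].
\]
Here $B=\{(\pm\tau_1,\pm\tau_2)\}$, and for $\rho=\pm1$ the support is the line $x_2=\pm x_1$. If $\tau_1\ne\tau_2$, then $\Psi\in C^\infty([-1,1])$, and \eqref{eq:boundary} gives
\[
 \Psi'(\pm1)=\mathbb P(|X|<\min\{\tau_1,\tau_2\}),\qquad \Psi^{(j)}(\pm1)=0\quad(j\ge2).
\]
If $\tau_1=\tau_2$, both lines meet $B$. Accordingly, the expression for $\Psi''$ in \cite[Section~3]{V} is unbounded at both endpoints.

\section{The proofs of Theorems~\ref{thm:main} and~\ref{thm:centered}}\label{sec:proof}

At a singular covariance matrix, $\Phi_g$ becomes a Radon transform of $g$ with a Gaussian weight. Analytic continuation allows us to change this weight, which leads to part (b). For part (c) and Theorem~\ref{thm:centered}, we use plane waves to reduce the problem to matrices of rank $n-1$.

We write $\widehat u(\xi)=\int u(x)e^{-i\la x,\xi\ra}dx$. Several linear identities below have both sides depending continuously on $e^{-a|x|^2}g\in\Sw'$ for some fixed small $a>0$. By density, it suffices to check them for $g\in C_c^\infty(\R^n)$, and we do not repeat this argument.

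We also use the two-constants theorem \cite[Section~4.3]{R} in the following form. Let $\Omega\subset\mathbb C$ be bounded, open and convex, let $J\subset\Omega\cap\R$ be a compact interval of positive length, and let $\zeta_1\in\Omega$. Then there is $\vartheta\in(0,1)$ such that all bounded holomorphic functions $f$ on $\Omega$ satisfy
\begin{equation}\label{eq:two}
 |f(\zeta_1)|\le\big(\sup\nolimits_J|f|\big)^{\vartheta}\big(\sup\nolimits_\Omega|f|\big)^{1-\vartheta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Where $2a\|\Sigma\|<1$, the map $(\mu,\Sigma)\mapsto e^{a|x|^2}\phi_{\mu,\Sigma}$ is smooth with values in $\Sw$. Indeed, all its derivatives are polynomials times a Gaussian that decays locally uniformly in the parameters. Differentiating $\widehat\phi_{\mu,\Sigma}(\xi)=e^{-i\la\mu,\xi\ra-\la\xi,\Sigma\xi\ra/2}$ as in \cite{V} gives
\[
 \partial_\mu^\alpha\partial_\Sigma^\beta\phi_{\mu,\Sigma}=(-1)^{|\alpha|}\,2^{-|\beta|_{\shortparallel}}\,\partial_x^{\alpha+\beta_\flat}\phi_{\mu,\Sigma}.
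\]
Since $|\beta_\flat|$ is even, pairing with $g$ yields \eqref{eq:interior}.
\end{proof}

\subsection{The projective wave front set and the Radon transform}

\begin{lem}\label{lem:weight}
For $g\in\G(\R^n)$, the set $\WF([\omega g])$ is independent of the weight $\omega$. Moreover, $\PWF(\partial^\gamma g)\subset\PWF(g)$ for all $\gamma$, and $\PWF$ is covariant under Euclidean motions.
\end{lem}

\begin{proof}
Put $v_\zeta:=[e^{-\zeta|x|^2}g]$. The defining formula makes sense for $\operatorname{Re}\zeta>0$ and is holomorphic in $\zeta$. If two weights satisfy $\omega_1/\omega_2\in\Sw$, then $[\omega_1g]$ is a smooth multiple of $[\omega_2g]$. Hence
\[
 \WF(v_b)\subset\WF([\omega g])\subset\WF(v_a)
\]
for small $a>0$ and large $b$. It remains to show that $\WF(v_a)\subset\WF(v_b)$ for $0<a<b$.

Let $(y,\eta)\notin\WF(v_b)$. In a chart around $y$, choose a cutoff $\chi$ with $\chi(y)\ne0$ such that $\widehat{\chi v_b}$ decays rapidly in a conic neighborhood of $\eta$. The functions $e^{-(\zeta-b)|x|^2}$ with $\zeta\in J:=[b+1,b+2]$ form a bounded subset of $C^\infty(\RP^n)$. The convolution estimate in the proof of \cite[Lemma~8.1.1]{H} therefore gives
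\[
 |\widehat{\chi v_\zeta}(\xi)|\le C_j(1+|\xi|)^{-j}\qquad(\zeta\in J,\ j\in\N)
\]
in a smaller conic neighborhood of $\eta$.

Let $\Omega$ be a convex neighborhood of $[a,b+2]$ with compact closure in the right half-plane. For some $N$, we have $|\widehat{\chi v_\zeta}(\xi)|\le C(1+|\xi|)^N$ for all $\zeta\in\Omega$. By \eqref{eq:two}, $\widehat{\chi v_a}(\xi)=O(|\xi|^{N-\vartheta j})$ in the smaller cone, for every $j$. Thus $(y,\eta)\notin\WF(v_a)$.

Euclidean motions extend to diffeomorphisms of $\RP^n$ and carry $e^{-|x|^2}$ to a weight. This proves covariance. The generator $\partial_j$ of a group of translations extends to a smooth vector field on $\RP^n$, and
\[
 [e^{-2|x|^2}\partial_jg]=\partial_jv_2+4x_je^{-|x|^2}v_1 .
\]
Hence $\PWF(\partial_jg)\subset\PWF(g)$.
\end{proof}

Fix $0\le r<n$. Let $\mathrm{Gr}$ be the manifold of $r$-dimensional projective subspaces $\Lambda\subset\RP^n$, and let $\sigma_\Lambda$ be the Riemannian measure on $\Lambda$. The manifold $Z=\{(\Lambda,y):y\in\Lambda\}$ has the projections $\pi_1:Z\to\mathrm{Gr}$ and $\pi_2:Z\to\RP^n$, which are proper submersions. For a smooth function $w$ on the part of $Z$ over an open subset of $\mathrm{Gr}$, put
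\[
 R_wv(\Lambda):=\int_\Lambda w(\Lambda,y)\,v(y)\,d\sigma_\Lambda(y).
\]
This is the integral of $w\,\pi_2^*v$ over the fibers of $\pi_1$, so $R_w$ extends continuously to distributions. We include a proof of the following known facts; compare \cite{GS,Q80}.

\begin{lem}\label{lem:radon}
Let $v\in\mathcal D'(\RP^n)$, and let $O_v$ be the open set of all $\Lambda\in\mathrm{Gr}$ with $\WF(v)\cap N^*\Lambda=\emptyset$.
\begin{enumerate}
\item[(i)] On $O_v$, wherever $w$ is defined, $R_wv$ is the smooth function $\Lambda\mapsto\la v|_\Lambda,w(\Lambda,\cdot)\sigma_\Lambda\ra$. If $w$ depends smoothly on further parameters, $R_wv$ is jointly smooth.
\item[(ii)] If $R_1v$ is smooth near $\Lambda_0$, then $\Lambda_0\in O_v$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By the pull-back theorem \cite[Theorem~8.2.4]{H}, no covector of $\WF(\pi_2^*v)$ over $O_v$ vanishes on the tangent space of the fiber of $\pi_1$. The fiber integral is therefore smooth \cite[Theorem~8.2.12]{H}. Its values are obtained by approximating $v$ by smooth functions in $\mathcal D'_{\WF(v)}$. Further parameters are treated as additional base variables.

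(ii) The case $r=0$ is trivial, so let $r\ge1$. Choose a smooth $\psi\ge0$ with $\psi(\Lambda_0)>0$, supported where $R_1v$ is smooth. Then
\[
 Pv(y):=\int_{\Lambda\ni y}\psi(\Lambda)\,R_1v(\Lambda)\,d\Lambda
\]
is smooth. Here $d\Lambda$ is the rotation invariant probability measure on the subspaces through $y$.

Polar coordinates about $y$ show that the kernel of $P$ is
\[
 c\,b(y,y')\,(\sin\operatorname{dist}(y,y'))^{r-n},
\]
where $c>0$ and $b(y,y')$ is the mean of $\psi$ over all $\Lambda$ containing the line through $y$ and $y'$. This mean depends smoothly on the line. So the kernel is smooth off the diagonal. In normal coordinates at $y$ it is a homogeneous function of degree $r-n$, smooth away from the origin, times a smooth factor equal to $1$ at the origin. Thus $P$ is a classical pseudodifferential operator of order $-r$.

The homogeneous function is the density of $\int_{\Lambda\ni y}\psi(\Lambda)\delta_{T_y\Lambda}\,d\Lambda$, where $\delta_V$ denotes Lebesgue measure on a subspace $V$. Since $\widehat{\delta_V}=(2\pi)^r\delta_{V^\perp}$, the principal symbol of $P$ at $(y,\eta)$ is a positive constant times $|\eta|^{-r}$ times the mean of $\psi$ over $\{\Lambda:(y,\eta)\in N^*\Lambda\}$. This is positive on $N^*\Lambda_0$. Microlocal elliptic regularity gives $\WF(v)\cap N^*\Lambda_0=\emptyset$.
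\end{proof}

\subsection{Changing the Gaussian weight}

For $a>0$, a matrix $\Theta\in\R^{k\times n}$ of rank $k$, $p\in\R^k$ and $t>0$, define
\[
 W_a(\Theta,p,t):=\big\la g,\ e^{-a|x|^2}\phi_{p,tI_k}(\Theta x)\big\ra .
\]

\begin{lem}\label{lem:transfer}
Let $(\mu_0,\Sigma_0)\in\overline\Par$ with $k:=\dim\ker\Sigma_0\ge1$. Let the rows of $\Theta_0$ be an orthonormal basis of $\ker\Sigma_0$, and put $p_0:=\Theta_0\mu_0$. Let $a>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\Phi_g$ is nontangentially smooth at $(\mu_0,\Sigma_0)$, then $(\Theta_0,p_0)$ has a neighborhood $O$ such that each derivative of $W_a$ is bounded on $O\times(0,1]$.
\item[(ii)] If $\Phi_g^0$ is smooth near $\Sigma_0$, then $\Theta_0$ has a neighborhood $O$ such that each derivative of $W_a(\cdot,0,\cdot)$ is bounded on $O\times(0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The matrix $C_0:=\Sigma_0+\Theta_0^T\Theta_0$ is positive definite. Put
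\[
 q_\zeta(x):=\tfrac{1-\zeta}2\la x-\mu_0,C_0^{-1}(x-\mu_0)\ra+\zeta a|x|^2,
 \qquad
 W^\zeta(\Theta,p,t):=\la g,e^{-q_\zeta}\phi_{p,tI_k}(\Theta x)\ra ,
\]
so that $W^1=W_a$. For $\zeta\in[0,1]$ we have $e^{-q_\zeta}=c\,\phi_{m,C}$, where $c,m,C$ depend smoothly on $\zeta$. The Gaussian conditioning formula gives
\begin{equation}\label{eq:conditioning}
 W^\zeta(\Theta,p,t)=c\,\phi_{\Theta m,Q}(p)\,\Phi_g(\mu,\Sigma),
\end{equation}
where
\[
 Q=tI_k+\Theta C\Theta^T,\qquad
 \mu=m+C\Theta^TQ^{-1}(p-\Theta m),\qquad
 \Sigma=C-C\Theta^TQ^{-1}\Theta C .
\]
These three expressions are smooth in a full neighborhood of $(\zeta,\Theta,p,t)=(0,\Theta_0,p_0,0)$. Since $\Theta_0C_0=\Theta_0$, their values at that point are $I_k$, $\mu_0$ and $\Sigma_0$.

For $t>0$ we have $\Sigma^{-1}=C^{-1}+t^{-1}\Theta^T\Theta$. Its $k$ largest eigenvalues are $t^{-1}(\lambda_j(\Theta\Theta^T)+O(t))$, and $\Theta_0\Theta_0^T=I_k$. So, given $\kappa>1$, we have $(\mu,\Sigma)\in\Gamma_\kappa$ for all nearby parameters with $t>0$. By \eqref{eq:conditioning} and the chain rule, there are $\varepsilon>0$ and a compact neighborhood $O$ of $(\Theta_0,p_0)$ such that each derivative of $W^\zeta$ in $(\Theta,p,t)$ is bounded on $O\times(0,\varepsilon]$, uniformly for $\zeta\in J:=[0,\varepsilon]$. By compactness the same holds on $O\times(0,1]$.

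Next choose a bounded convex neighborhood $\Omega\subset\mathbb C$ of $[0,1]$ on which $\operatorname{Re}q_\zeta(x)\ge2a'|x|^2-C'$ for some $a'>0$ and $C'$. Then $W^\zeta$ is holomorphic in $\zeta\in\Omega$. Fix a derivative $\partial^\nu$ in $(\Theta,p)$ and put $f^\zeta:=\partial^\nu W^\zeta$. On $O\times(0,1]$ we have
\[
 |\partial_t^j\partial^\nu\partial_x^\gamma[\phi_{p,tI_k}(\Theta x)]|\le C_{j,\gamma}(1+|x|)^{|\nu|}\,t^{-(k+|\nu|+|\gamma|)/2-j}.
\]
The tempered distribution $e^{-a'|x|^2}g$ has finite order. Hence $|\partial_t^jf^\zeta|\le C_jt^{-N-j}$ for $\zeta\in\Omega$, with $N$ \emph{independent of $j$}. On $J$, the same derivative is bounded independently of $t$. Thus \eqref{eq:two} yields
\[
 |\partial_t^jf^1|\le C_j'\,t^{-(1-\vartheta)(N+j)}\qquad\text{on }O\times(0,1].
\]

Given $l\in\N_0$, choose $j$ so large that $j-l>(1-\vartheta)(N+j)$. Taylor's formula about $t=1$ gives
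\[
 |\partial_t^lf^1(\Theta,p,t)|\le C''+C''\int_t^1s^{\,j-l-1-(1-\vartheta)(N+j)}\,ds ,
\]
and the right-hand side is bounded as $t\downarrow0$. This proves (i).

(ii) Repeat the argument with $\mu_0=0$ and with $p=0$ fixed. Then $m=\mu=0$, so only $\Phi_g^0$ occurs in \eqref{eq:conditioning}.
\end{proof}

\subsection{Nontangential smoothness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:weight} we may apply a Euclidean motion. So let $\mu_0=0$, $L=\R^r\times\{0\}$ and $\Sigma_0=\operatorname{diag}(A_0,0)$ with $A_0$ positive definite. Put $k=n-r$ and write $x=(x',x'')\in\R^r\times\R^k$. If $r=0$, the variable $x'$ and the parameters attached to it are omitted.

For $M\in\R^{k\times r}$ and $p\in\R^k$, let $\Lambda_{M,p}$ be the projective closure of $\{(x',Mx'+p):x'\in\R^r\}$. Then $(M,p)$ is a chart of $\mathrm{Gr}$ around $\overline L$. Over this chart, $Z$ is trivialized by $\RP^r\ni[s:\xi]\mapsto[s:\xi:M\xi+sp]$. Central projection gives
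\[
 d\sigma_{\Lambda_{M,p}}=c(M,p)\,(1+|x|^2)^{-(r+1)/2}\,dx',\qquad x=(x',Mx'+p),
\]
with $c$ smooth and positive. For $a>0$, put
\[
 v^a:=\big[(1+|x|^2)^{(r+1)/2}e^{-a|x|^2}g\big].
\]
By Lemma~\ref{lem:weight}, $\WF(v^a)=\PWF(g)$.

\emph{Necessity.} Suppose $\Phi_g$ is nontangentially smooth at $(0,\Sigma_0)$, and take $\Theta=(-M,I_k)$. By Lemma~\ref{lem:transfer}(i), the functions $W_1(\Theta,p,t)$ converge with all derivatives near $(M,p)=(0,0)$ as $t\downarrow0$. On the other hand, $W_1$ is the convolution in $p$ of $\phi_{0,tI_k}$ with the distribution
\[
 \int(e^{-|x|^2}g)(x',Mx'+p)\,dx'=c(M,p)^{-1}R_1v^1(\Lambda_{M,p}),
\]
so it converges to this distribution. Hence $R_1v^1$ is smooth near $\overline L$. Lemma~\ref{lem:radon}(ii) gives \eqref{eq:condition}.

\emph{Sufficiency.} Assume \eqref{eq:condition}. Each $(\mu,\Sigma)\in\Par$ can be written uniquely as
\[
 \mu=T\binom mz,\qquad \Sigma=T\begin{pmatrix}A&0\\0&S\end{pmatrix}T^T,\qquad T=\begin{pmatrix}I_r&0\\M&I_k\end{pmatrix},
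\]
with $A$ and $S$ positive definite. In these coordinates,
\[
 \phi_{\mu,\Sigma}(x)=\phi_{m,A}(x')\,\phi_{z,S}(x''-Mx').
\]
As $(\mu,\Sigma)\to(0,\Sigma_0)$, we have $(m,A,M,z,S)\to(0,A_0,0,0,0)$. By the min-max principle, the ordered eigenvalues of $\Sigma$ and of $\operatorname{diag}(A,S)$ agree up to factors tending to $1$. So $S$ has condition number at most $2\kappa$ on the part of $\Gamma_\kappa$ near $(0,\Sigma_0)$.

Define a distribution $F=F_{m,A,M}$ on $\R^k$ by
\[
 \la F,\psi\ra:=\la g,\phi_{m,A}(x')\,\psi(x''-Mx')\ra .
\]
Then $\Phi_g(\mu,\Sigma)=\la F,\phi_{z,S}\ra$. Let $(m,A,M)$ range over a small compact neighborhood of $(0,A_0,0)$. There we have $|x|^2\le C(|x'|^2+|x''-Mx'|^2)$. Since $g\in\G(\R^n)$, there are $C$ and $N$, independent of these parameters, such that
\begin{equation}\label{eq:tail}
 |\la F,\psi\ra|\le C\max_{|\gamma|\le N}\sup_p e^{|p|^2}|\partial^\gamma\psi(p)| .
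\end{equation}

For small $a>0$, the function
\[
 w:=c(M,p)^{-1}\,\phi_{m,A}(x')\,e^{a|(x',Mx'+p)|^2}
\]
is a Schwartz function of $x'$ depending smoothly on $(m,A,M,p)$. It therefore extends smoothly to $x'\in\RP^r$, and $F_{m,A,M}(p)=R_wv^a(\Lambda_{M,p})$. By \eqref{eq:condition}, there is $\delta>0$ such that $\PWF(g)\cap N^*\Lambda_{M,p}=\emptyset$ for $\|M\|,|p|\le2\delta$. By Lemma~\ref{lem:radon}(i), $F_{m,A,M}(p)$ is smooth in all variables in this range.

Choose $\chi\in C_c^\infty(\{|p|<2\delta\})$ with $\chi=1$ on $\{|p|\le\delta\}$. The term $\la F,\chi\phi_{z,S}\ra$ is bounded and tends to $F_{0,A_0,0}(0)$. For the remaining term, let $|z|\le\delta/2$ and $s:=\|S\|\le1/32$. Since the condition number of $S$ is bounded,
\[
 |\partial^\gamma\phi_{z,S}(p)|\le C\,s^{-(k+N)/2}\,e^{-|p|^2/(16s)}\qquad(|p|\ge\delta,\ |\gamma|\le N).
\]
By \eqref{eq:tail}, $|\la F,(1-\chi)\phi_{z,S}\ra|\le Cs^{-(k+N)/2}e^{-\delta^2/(32s)}$. This is bounded and tends to $0$. So $\Phi_g$ is bounded on $U\cap\Gamma_\kappa$ for a neighborhood $U$ of $(0,\Sigma_0)$, and its limit within $\Gamma_\kappa$ is
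\[
 F_{0,A_0,0}(0)=\la v^a|_{\overline L},\ w\,\sigma_{\overline L}\ra .
\]

On $L$, the distribution $v^a|_{\overline L}$ equals $(1+|x|^2)^{(r+1)/2}e^{-a|x|^2}g|_L$. This product is thus tempered for every $a>0$, so $g|_L\in\G(L)$. Dilated compactly supported cutoffs of the Schwartz function $w$ converge to $w$ in $C^\infty(\overline L)$. Hence the limit equals $\la g|_L,\phi_{0,A_0}\ra=\la g|_L,\phi^L\ra$.

By Lemma~\ref{lem:weight}, the argument applies to every derivative of $g$, with the same $\delta$ and the same $U$. Together with \eqref{eq:interior}, this proves nontangential smoothness and \eqref{eq:boundary}.
\end{proof}

\subsection{Smoothness in a full neighborhood}

We now use $W_a$ with $k=1$, and identify $\theta\in\Sph^{n-1}$ with the row $\theta^T$. With $u=e^{-a|x|^2}g$, Fourier inversion gives
\begin{equation}\label{eq:slice}
 W_a(\theta,p,t)=\frac1{2\pi}\int_\R\widehat u(\lambda\theta)\,e^{i\lambda p-t\lambda^2/2}\,d\lambda .
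\end{equation}
In particular, \eqref{eq:direction} says that each $\partial_t^jW_1(\theta,0,t)$ is bounded on $O\times(0,1]$.

\begin{lem}\label{lem:waves}
Let $(\mu_0,\Sigma_0)\in\overline\Par$, let $K:=\Sph^{n-1}\cap\ker\Sigma_0$, and let $a>0$ satisfy $2a\|\Sigma_0\|<1$.
\begin{enumerate}
\item[(i)] Suppose that for each $\theta_0\in K$, the point $(\theta_0,\la\theta_0,\mu_0\ra)$ has a neighborhood $O\subset\Sph^{n-1}\times\R$ such that each $\partial_p^l\partial_t^jW_a$ is bounded on $O\times(0,1]$. Then $\Phi_g$ is smooth near $(\mu_0,\Sigma_0)$.
\item[(ii)] Suppose that each $\theta_0\in K$ has a neighborhood $O\subset\Sph^{n-1}$ such that each $\partial_t^jW_a(\cdot,0,\cdot)$ is bounded on $O\times(0,1]$. Then $\Phi_g^0$ is smooth near $\Sigma_0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $u=e^{-a|x|^2}g$. For $2a\|\Sigma\|<1$, completing the square gives
\[
 \Phi_g(\mu,\Sigma)=\frac{e^{a\la\mu,\mu'\ra}}{\sqrt{\det(I-2a\Sigma)}}\,\Phi_u(\mu',\Sigma'),
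 \qquad \mu'=(I-2a\Sigma)^{-1}\mu,\quad\Sigma'=(I-2a\Sigma)^{-1}\Sigma .
\]
The prefactor and $(\mu',\Sigma')$ are smooth in a full neighborhood of $(\mu_0,\Sigma_0)$. It suffices to show that $\Phi_u$ is smooth near the image point $(\mu_0',\Sigma_0')$. Note that $\ker\Sigma_0'=\ker\Sigma_0$, and that $\la\theta,\mu_0'\ra=\la\theta,\mu_0\ra$ for $\theta\in K$.

Parseval's identity in polar coordinates gives, for $(\mu,\Sigma)\in\Par$,
\begin{equation}\label{eq:waves}
 \Phi_u(\mu,\Sigma)=\frac1{2(2\pi)^n}\int_{\Sph^{n-1}}V\big(\theta,\la\theta,\mu\ra,\la\theta,\Sigma\theta\ra\big)\,d\theta,
\end{equation}
where
\[
 V(\theta,p,t):=\int_\R|\lambda|^{n-1}\,\widehat u(\lambda\theta)\,e^{i\lambda p-t\lambda^2/2}\,d\lambda .
\]
For odd $n$, \eqref{eq:slice} shows that $V=2\pi(-2\partial_t)^{(n-1)/2}W_a$. For even $n$, the identity $|\lambda|=(2\pi)^{-1/2}\int_0^\infty\lambda^2e^{-s\lambda^2/2}s^{-1/2}ds$ and Fubini's theorem give
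\[
 V(\theta,p,t)=\sqrt{2\pi}\int_0^\infty\big[(-2\partial_t)^{n/2}W_a\big](\theta,p,t+s)\,\frac{ds}{\sqrt s}.
\]
Since $\widehat u$ grows polynomially, \eqref{eq:slice} implies $|\partial_p^l\partial_t^jW_a|\le C_{l,j}\,t^{-j-1/2}$ for $t\ge1$, uniformly in $\theta$ and $p$. For $(\theta,p)\in O$, the last integrand and each of its derivatives in $p$ and $t$ are therefore bounded by a multiple of $s^{-1/2}(1+s)^{-3/2}$. So in both cases, each $\partial_p^l\partial_t^jV$ is bounded on $O\times(0,\infty)$.

By \eqref{eq:waves}, each derivative of $\Phi_u$ is the integral over $\Sph^{n-1}$ of a polynomial in $\theta$ times
\[
 (\partial_p^l\partial_t^jV)\big(\theta,\la\theta,\mu\ra,\la\theta,\Sigma\theta\ra\big).
\]
Since $K$ is compact, there are finitely many of the sets $O$, an open set $K'\supset K$ in $\Sph^{n-1}$ and a neighborhood of $\mu_0'$ such that $(\theta,\la\theta,\mu\ra)$ lies in one of these sets whenever $\theta\in K'$ and $\mu$ is in that neighborhood. This bounds the integrand on $K'$. Outside $K'$ we have $\la\theta,\Sigma\theta\ra\ge c>0$ for $\Sigma$ near $\Sigma_0'$, and the integrand is bounded by the definition of $V$. The neighborhoods do not depend on the derivative, so (i) follows.

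(ii) Take $\mu=0$ throughout. Then $\mu'=0$, and only $p=0$ and $l=0$ occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The hyperplanes containing $L$ are $H_\theta=\mu_0+\theta^\perp$ with $\theta\in K=\Sph^{n-1}\cap\ker\Sigma_0$. For $\varepsilon>0$, the matrix
\[
 \Sigma_{\theta,\varepsilon}:=\Sigma_0+\varepsilon(I-\theta\theta^T)
\]
has kernel $\R\theta$, so $N(\mu_0,\Sigma_{\theta,\varepsilon})$ has support $H_\theta$.

If $\Phi_g$ is smooth near $(\mu_0,\Sigma_0)$, it is smooth near $(\mu_0,\Sigma_{\theta,\varepsilon})$ for small $\varepsilon$. By part (b), $H_\theta$ is not singular.

Conversely, suppose that no $H_\theta$ is singular. By part (b), $\Phi_g$ is nontangentially smooth at each $(\mu_0,\Sigma_{\theta,1})$. Choose $a>0$ with $2a\|\Sigma_0\|<1$. Lemma~\ref{lem:transfer}(i), applied at these points, gives the hypothesis of Lemma~\ref{lem:waves}(i). Hence $\Phi_g$ is smooth near $(\mu_0,\Sigma_0)$. Its derivatives then have unrestricted limits at this point, and part (b) identifies them.
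\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centered}]
Suppose that $\Phi_g^0$ is smooth near $\Sigma_0$, and let $\theta\in K$. Then $\Phi_g^0$ is smooth near $\Sigma_{\theta,\varepsilon}$ for small $\varepsilon$. Lemma~\ref{lem:transfer}(ii) with $a=1$ shows that $\theta$ is regular.

Conversely, suppose that every $\theta\in K$ is regular. Lemma~\ref{lem:waves}(ii) with $a=1$ shows that $\Phi_g^0$ is smooth near $\frac14(I-\theta\theta^T)$ for each $\theta\in K$. Choose $a>0$ with $2a\|\Sigma_0\|<1$. Lemma~\ref{lem:transfer}(ii), applied at these matrices, gives the hypothesis of Lemma~\ref{lem:waves}(ii) for $\Sigma_0$ and this $a$. Hence $\Phi_g^0$ is smooth near $\Sigma_0$.
\end{proof}

\end{document}
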